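# A JACOBIAN CONSISTENT SMOOTHING FUNCTION WITH $O(n^2)$ EVALUATIONS FOR SUBANALYTIC SYSTEMS OF LIPSCHITZ EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a smoothing function for an arbitrary locally Lipschitz subanalytic map of $n$ variables. The map is a black box that returns its value and one element of its Clarke generalized Jacobian. A single deterministic formula, evaluated in exact arithmetic, makes at most $2(n+1)(n+2)$ calls per point, however small the smoothing parameter is. The resulting function is infinitely differentiable for positive parameters, semismooth, and Jacobian consistent. For almost every position of the underlying grid, $O(n^3)$ function values suffice instead. We also show that every deterministic procedure that is consistent on this class needs at least $n+1$ calls, and that for $n\ge2$ no fixed number of calls suffices for all Lipschitz maps. As an application, we prove global convergence of a smoothing Fletcher-Reeves type method for coercive, globally Lipschitz, subanalytic systems with nonsingular generalized Jacobians.

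**Key words:** *system of nonsmooth equations, smoothing function, Jacobian consistency, semismoothness, subanalytic map, conjugate gradient method*

**Mathematics Subject Classification:** *65H10, 49J52, 90C30, 32B20*

## 1 Introduction

This paper concerns smoothing methods for the system

$$F(x)=0,\qquad F:\mathbf R^n\to\mathbf R^m, \tag{1.1}$$

where $F$ is locally Lipschitz continuous. The main case is $m=n$, which covers reformulated complementarity problems and variational inequalities. We allow any $m$, so that our construction also applies to objective functions. The Clarke generalized Jacobian [7] is denoted by $\partial F(x)$.

**Definition 1.1.** We call $\tilde F:\mathbf R\times\mathbf R^n\to\mathbf R^m$ a *smoothing function* of $F$ if it is of class $C^1$ for $t>0$ and $\tilde F(t,\cdot)\to\tilde F(0,\cdot)=F$ locally uniformly as $t\to+0$. It is *Jacobian consistent* if its Jacobian $\tilde F'_x$ with respect to the second argument satisfies

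$$\lim_{t\to+0,\ y\to x}\operatorname{dist}\bigl(\tilde F'_x(t,y),\partial F(x)\bigr)=0\qquad\text{for all }x. \tag{1.2}$$

Chen, Qi and Sun [6] introduced Jacobian consistency with $y=x$. The stronger form (1.2) corresponds to the gradient consistency used in minimization [3, 5].

Narushima and Yabe [20] proposed a smoothing and scaling Fletcher-Reeves (FR) type method for systems that are neither smooth nor monotone. Like the smoothing Newton method of Qi, Sun and Zhou [24], it takes a smoothing function as its input, and its analysis requires $\tilde F'_x$ to be nonsingular. Condition (1.2) allows such a requirement to be deduced from properties of $F$. It also guarantees that limits of stationary points of the smoothed problems are stationary for the original one.

There are two standard ways to obtain a smoothing function. The first replaces each nonsmooth operation in a formula for $F$ by a smooth one, as in the experiments of [20]. This is inexpensive, and it is consistent for important special structures [3, 4, 6, 13]. In general it is not. For example, let

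$$F(x)=x-1+3|2x|-6|x|,$$

which is just $x-1$, and replace $|z|$ by $\sqrt{z^2+t^2}$. The derivative of the result is $1$ at $x=0$ and $1-3\sqrt2+6/\sqrt5<0$ at $x=-t/2$. Hence it vanishes near the origin for every small $t>0$. Schechtman [25] showed that uniformly Lipschitz definable smoothings produce in the limit a conservative field in the sense of [2], which can be strictly larger than $\partial F$.

The second way is convolution with a mollifier, studied by Ermoliev, Norkin and Wets [12] and by Sun and Qi [26]. It is always consistent, but each value is an $n$-dimensional integral. The cost of approximating that integral by quadrature or sampling grows as the tolerance decreases. Qi and Sun [23] constructed computable alternatives for variational inequalities. For black-box Lipschitz functions, Kornowski and Shamir [17] and Jordan et al. [14] established limitations of efficient smoothing.

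We show that, for subanalytic maps, the consistency of convolution can be obtained at a fixed cost. This class contains all finite compositions of analytic functions, absolute values, maxima, minima, Euclidean norms and projections onto second-order or semidefinite cones. In particular, it contains the test problems of [20]. By a *call* at $v$ we mean the evaluation of $F(v)$ and of one matrix $V(v)\in\partial F(v)$. The selection $V$ is arbitrary; see [15, 16] for ways to compute one. Our results are as follows.

- One formula, with at most $2(n+1)(n+2)$ calls per point, gives a semismooth and Jacobian consistent smoothing function of every locally Lipschitz subanalytic map (Theorem 4.6). For almost every grid offset, $2(n+1)^2(n+2)$ values of $F$ can replace these calls (Corollary 4.8).
- With this construction, an FR type method solves every coercive, globally Lipschitz, subanalytic square system whose generalized Jacobians are nonsingular (Theorem 5.3).
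- A deterministic consistent procedure needs at least $n+1$ calls, even for convex piecewise linear functions. For $n\ge2$, no fixed number suffices for all Lipschitz functions (Theorem 6.1).

To our knowledge, no consistent black-box smoothing with a bounded number of calls was previously available for this class. The key is a uniform version of the theorem of Bolte, Daniilidis and Lewis [1] that such maps are semismooth. We prescribe $n+2$ radii, independently of $F$, and prove that at every point the semismoothness residual is small for at least one of them. All results assume exact arithmetic.

Section 2 collects the tools. Section 3 defines the smoothing function, and Section 4 proves its consistency. Section 5 treats the FR type method, and Section 6 gives the lower bounds.

## 2 Preliminaries

We use the Euclidean norm and the induced matrix norm, and $B$ is the closed unit ball. Put

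$$\partial_rF(x)=\operatorname{conv}\bigcup_{\|v-x\|\le r}\partial F(v).$$

The map $\partial F$ is upper semicontinuous with compact convex values [7]. Consequently,

$$y_k\to x,\quad r_k\to0,\quad W_k\in\partial_{r_k}F(y_k)\quad\Longrightarrow\quad\operatorname{dist}(W_k,\partial F(x))\to0. \tag{2.1}$$

For $r>0$, define the *semismoothness residual*

$$e(x,r)=\frac1r\max\bigl\{\|F(v)+W(x-v)-F(x)\|:\ \|v-x\|\le r,\ W\in\partial F(v)\bigr\}. \tag{2.2}$$

The map $F$ is semismooth at $x$ if it is directionally differentiable there and $e(x,r)\to0$ as $r\to0$.

We say *definable* for globally subanalytic, and we call $F$ *subanalytic* if its restriction to each closed ball is definable. The following facts can be found in [10].

**D1.** Sets and functions described from definable ones by finitely many algebraic operations, inequalities, logical connectives and real quantifiers are definable. A definable family of nonempty sets has a definable selection.

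**D2.** A definable subset of $\mathbf R$ is a finite union of points and intervals. For a definable family of real functions on $(0,1]$, there is $M$ such that each member is $C^1$ and monotone on each of at most $M$ open intervals, which together cover all but finitely many points.

**D3.** Definable maps do not increase dimension, and those with finite fibers preserve it. A definable subset of $\mathbf R^d$ of dimension less than $d$ has empty interior.

**D4.** Given finitely many definable sets, $\mathbf R^d$ has a finite partition into cells such that each given set is a union of cells. Each cell lies over a definable base in $\mathbf R^{d-1}$. It is the graph of a definable function on that base, or the band between two such functions, which may be $\pm\infty$.

We also need the preparation theorem of Parusiński [22] and Lion and Rolin [18], in the form given in [11].

**Proposition 2.1.** *Let $f:\mathbf R^{d-1}\times\mathbf R\to\mathbf R$ be definable. Then $\mathbf R^d$ is covered by finitely many definable sets, on each of which*

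$$f(s',y)=\gamma(s')\,|y-\theta(s')|^{\nu}\,u(s',y).$$

*Here $\gamma$ and $\theta$ are definable, $y\ne\theta(s')$, $\nu\in\mathbf Q$, and $1/2\le u\le 3/2$.*

**Proposition 2.2** ([1, 2, 8])**.** *A locally Lipschitz subanalytic map $F$ is semismooth. Moreover, for any $C^1$ curve $v(\cdot)$ and almost every $r$,*

$$\frac{d}{dr}F(v(r))=Wv'(r)\qquad\text{for all }W\in\partial F(v(r)).$$

Finally, we recall the scaling FR direction of Zhang, Zhou and Li [27], on which [20] is based. For nonzero gradients $g_0,g_1,\dots$, it is

$$d_0=-g_0,\qquad d_i=-\Bigl(1+\frac{g_i^Td_{i-1}}{\|g_{i-1}\|^2}\Bigr)g_i+\frac{\|g_i\|^2}{\|g_{i-1}\|^2}d_{i-1}. \tag{2.3}$$

The vector $d_i+g_i$ is the projection of the last term onto the orthogonal complement of $g_i$. By induction, we obtain

$$g_i^Td_i=-\|g_i\|^2,\qquad \|g_i\|\le\|d_i\|,\qquad \frac{\|d_i\|^2}{\|g_i\|^4}\le\sum_{l=0}^i\frac1{\|g_l\|^2}. \tag{2.4}$$

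## 3 Proposed Smoothing Function

We first blend affine models of $F$ on a grid. To keep the number of models small, we use the classical covering by shifted cubes (see [21]).

**Lemma 3.1.** *There are a finite union $\Lambda\subset\mathbf R^n$ of translated lattices and $C^\infty$ functions $\psi_p$, $p\in\Lambda$, such that $\sum_p\psi_p^2=1$, $\operatorname{supp}\psi_p\subset p+B$, and each point belongs to at most $n+1$ supports. The derivatives of each order are bounded uniformly in $p$.*

*Proof.* Let $\Lambda$ be the union of

$$\Lambda_i=\frac1{\sqrt n}\Bigl(\mathbf Z^n+\frac{i}{n+1}(1,\dots,1)\Bigr),\qquad i=0,\dots,n.$$

Choose a $C^\infty$ function $\varphi:\mathbf R\to[0,1]$, supported in $(-1/2,1/2)$, with $\varphi(s)=1$ for $|s|\le n/(2n+2)$. Put $\varphi_p(y)=\prod_l\varphi(\sqrt n(y_l-p_l))$. For each $i$, at most one $p\in\Lambda_i$ has $y\in\operatorname{supp}\varphi_p$, and it is found by rounding.

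For each coordinate $l$, at most one index $i$ satisfies

$$\operatorname{dist}\Bigl(\sqrt n\,y_l-\frac i{n+1},\ \mathbf Z+\frac12\Bigr)<\frac1{2n+2}.$$

Hence some $i$ satisfies this for no $l$, and then $\varphi_p(y)=1$ for some $p\in\Lambda_i$. Thus $\sum_p\varphi_p^2\ge1$, and the functions $\psi_p=\varphi_p/(\sum_{p'}\varphi_{p'}^2)^{1/2}$ have the stated properties. □

A blend on a single grid need not be consistent, because its Jacobian contains the disagreement between the models divided by the mesh size. We therefore use several grids and prefer one on which this quotient is small. Data-dependent weights of this kind are familiar from weighted essentially non-oscillatory schemes [19]. To control their derivatives, we use the standard device of a logarithmic cutoff.

Fix an offset $a\in\mathbf R^n$ and a $C^\infty$ function $\chi:\mathbf R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put

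$$\ell=n+1,\qquad \alpha_j=2^{j/(n+2)}\quad(j=0,\dots,\ell).$$

Since $X^{n+2}-2$ is irreducible over $\mathbf Q$, the numbers $1=\alpha_0<\dots<\alpha_\ell<2$ are linearly independent over $\mathbf Q$. For a smoothing parameter $t\in(0,1]$ and an accuracy parameter $\lambda\ge1$, set

$$\rho=\exp(-\lambda^2),\qquad r_j=t\rho^{\alpha_j}. \tag{3.1}$$

The *nodes of level $j$* are the points $v=a+r_jp$ with $p\in\Lambda$, and their weights are $\psi_{j,v}(x)=\psi_p((x-a)/r_j)$. Let $N_j(x)$ be the set of these nodes with $x\in\operatorname{supp}\psi_{j,v}$. It has at most $n+1$ elements, all within distance $r_j$ of $x$.

**Algorithm MS** (multiscale smoothing at $x$).

**Step 0.** For $j=0,\dots,\ell$ and $v\in N_j(x)$, make a call at $v$ and put $P_v(x)=F(v)+V(v)(x-v)$.

**Step 1.** For $j=0,\dots,\ell$, put

$$G_j(x)=\sum_{v\in N_j(x)}\psi_{j,v}(x)^2P_v(x).$$

**Step 2.** For $j<\ell$, put

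$$R_j(x)=\frac1{r_j}\Bigl(\sum_{v\in N_j(x)}\psi_{j,v}(x)^2\|P_v(x)-G_\ell(x)\|^2\Bigr)^{1/2},\qquad \omega_j(x)=\chi\Bigl(-\frac{\log R_j(x)}{\lambda}\Bigr),$$

with $\omega_j(x)=1$ if $R_j(x)=0$.

**Step 3.** Put $S_\ell=G_\ell$ and $S_j=\omega_jG_j+(1-\omega_j)S_{j+1}$ for $j=\ell-1,\dots,0$.

**Step 4.** Return $F_{t,\lambda}(x)=S_0(x)$.

The algorithm makes at most $(n+1)(n+2)$ calls, and the same calls determine all derivatives of $F_{t,\lambda}$ at $x$. Each matrix $V(v)$ enters only through a product with a vector. Reverse differentiation gives $F_{t,\lambda}'(x)^Tu$ with one further product by $V(v)^T$ per node, so no matrix has to be formed. Note that

$$\omega_j=0\ \text{ if }R_j\ge\exp(-\lambda),\qquad \omega_j=1\ \text{ if }R_j\le\exp(-2\lambda). \tag{3.2}$$

To obtain smooth dependence on $t$, we interpolate between dyadic values. Let $t_k=2^{-k}$, take any sequence $1\le\lambda_k\to\infty$, and write $F_k=F_{t_k,\lambda_k}$ for $k\ge0$. Define

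$$\tilde F(t,x)=\chi(t/t_{k+1})F_k(x)+\bigl(1-\chi(t/t_{k+1})\bigr)F_{k+1}(x),\qquad t_{k+1}<t\le t_k. \tag{3.3}$$

We complete the definition by $\tilde F(t,\cdot)=F_0$ for $t>1$, $\tilde F(0,\cdot)=F$, and $\tilde F(-t,\cdot)=\tilde F(t,\cdot)$.

In the estimates below, $K$ is a closed ball, and $L\ge1$ is such that $F$ has Lipschitz constant $L-1$ on $K+2B$. To cover finite differences later, we require of $V$ only that

$$\operatorname{dist}(V(v),\partial F(v))\le\zeta:=\tfrac14\exp(-2\lambda)\qquad\text{at all nodes }v\in K+B. \tag{3.4}$$

In particular, $\|V(v)\|\le L$ at these nodes.

**Proposition 3.2.** *The map $F_{t,\lambda}$ is of class $C^\infty$. Under (3.4), for all $x\in K$ and $t\in(0,1]$,*

$$\|F_{t,\lambda}(x)-F(x)\|\le2Lt\rho,\qquad \|F'_{t,\lambda}(x)\|\le M_\lambda,\qquad \|F''_{t,\lambda}(x)\|\le M_\lambda/t,$$

*where $M_\lambda\ge1$ depends only on $n$, $m$, $\lambda$ and $L$.*

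*Proof.* Each $P_v$ is affine and the sums are locally finite, so $G_j$ and $R_j^2$ are smooth. By (3.2), $\omega_j$ is a smooth function of $R_j^2$ with bounded derivatives. Hence $F_{t,\lambda}$ is smooth.

For $v\in N_j(x)$, the Lipschitz bound gives the first of the following inequalities, and the others follow by taking convex combinations:

$$\|P_v(x)-F(x)\|\le2Lr_j,\qquad\|G_j(x)-F(x)\|\le2Lr_j,\qquad\|S_j(x)-F(x)\|\le2Lr_j. \tag{3.5}$$

This proves the first estimate.

For the others, fix $x$ and consider $y\mapsto(F_{t,\lambda}(x+ty)-F(x))/t$. This map is obtained by Steps 1–3, with radii $\rho^{\alpha_j}$, from the affine maps $(P_v(x+ty)-F(x))/t$. At $y=0$ their values and derivatives are bounded by $2L$. The derivatives of the weights with respect to $y$ are bounded in terms of $n$ and $\lambda$. The chain rule therefore bounds the first two derivatives of this map at $y=0$, independently of $x$ and $t$. □

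## 4 Jacobian Consistency

The results of this section rest on the following hypothesis.

**Assumption 4.1.** The map $F:\mathbf R^n\to\mathbf R^m$ is locally Lipschitz continuous and subanalytic.

The convergence $e(x,r)\to0$ is not uniform in $x$. For $F(x)=|x|$, we have $e(r/2,r)=1$ for every $r$. We first show that the radii with a large residual occupy a uniformly bounded length on the logarithmic scale. Let $\hat e(x,r)$ be defined by (2.2) with $\|v-x\|=r$ in place of $\|v-x\|\le r$. On $K\times(0,1]$, both functions are definable by D1 and bounded by $2L$, and

$$e(x,r)=\sup_{0<s\le r}\frac sr\,\hat e(x,s). \tag{4.1}$$

**Lemma 4.2.** *Under Assumption 4.1, there is a constant $C$ such that*

$$\int_0^1\hat e(x,r)\frac{dr}r\le C\qquad\text{for all }x\in K.$$

*Proof.* By D1, we can choose maximizers $v=v(x,r)$ and $W=W(x,r)$ in the definition of $\hat e$ definably. Put

$$u=\frac{v-x}r,\qquad q=\frac{F(v)-F(x)}r.$$

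Then $\|u\|=1$, $\|q\|\le L$ and $\hat e=\|q-Wu\|$. By D2, each coordinate of $u$ and $q$ is a piecewise $C^1$ function of $r$ with at most $M$ monotone pieces, where $M$ is independent of $x$.

Fix $x$ and differentiate the identity $F(x+ru)=F(x)+rq$ with respect to $r$. Proposition 2.2 gives $W(u+ru')=q+rq'$ almost everywhere. Hence

$$\frac{\hat e(x,r)}r=\|Wu'-q'\|\le L\|u'\|+\|q'\|.$$

On each monotone piece, a coordinate of $u$ varies by at most $2$, and a coordinate of $q$ by at most $2L$. The integral is therefore at most $2LM(n+m)$. □

Next we use the independence of the exponents. Let $\alpha\in\mathbf R^d$ have positive coordinates. For $\eta>0$ and $\rho_0\in(0,1)$, we call

$$\bigcup_{0<\rho<\rho_0}\bigl\{s\in\mathbf R^d:\ \rho^{\alpha_j+\eta}<s_j<\rho^{\alpha_j-\eta}\ \text{ for all }j\bigr\}$$

a *horn*. Horns are open and nonempty, and any finite intersection of horns contains a horn. We write $s^\beta=\prod_js_j^{\beta_j}$, and $f\asymp g$ means that $f/g$ lies between two positive constants.

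**Lemma 4.3.** *Let the coordinates of $\alpha$ be linearly independent over $\mathbf Q$, and let $f:\mathbf R^d\to\mathbf R$ be definable. Then, on some horn, either $f=0$, or $f$ has constant sign and $|f|\asymp s^\beta$ for some $\beta\in\mathbf Q^d$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $s=(s',y)$ and $\alpha=(\alpha',\alpha'')$. Apply Proposition 2.1 to $f$, and then D4 to the sets of the covering. Consider the following finite list of functions of $s'$: the indicator functions of the bases, the finite boundary functions of the cells (extended by zero), and all the functions $\gamma$ and $\theta$. By induction, they satisfy the conclusion on a common horn in $\mathbf R^{d-1}$. In particular, each base either contains this horn or is disjoint from it.

Let $\xi$ be a function in the list with $|\xi|\asymp(s')^{\beta'}$. On a horn in $\mathbf R^d$, the ratio $|\xi(s')|/y$ lies between constant multiples of

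$$\rho^{(\beta')^T\alpha'-\alpha''\pm\eta(\|\beta'\|_1+1)}.$$

By independence, $(\beta')^T\alpha'\ne\alpha''$. After decreasing $\eta$ and $\rho_0$, we thus have either $|\xi|<y/2$ on the whole horn or $|\xi|>2y$ on the whole horn. In both cases $y-\xi$ has constant sign, and $|y-\xi|$ is comparable to a monomial with rational exponents. The same is true if $\xi=0$.

Applied to the boundary functions, this shows that some horn lies in a single cell. Applied to the function $\theta$ of that cell, it shows that $f=\gamma|y-\theta|^\nu u$ has the required form. □

The next proposition is the main step. The pair $(x,t)$ has only $n+1$ degrees of freedom, and we show that it cannot spoil $n+2$ independent radii. This count is in the spirit of the valuation inequality for o-minimal structures [9].

**Proposition 4.4.** *Under Assumption 4.1, there are $\eta>0$ and $\rho_0\in(0,1)$ such that*

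$$\min_{0\le j\le n+1}e(x,t\rho^{\alpha_j})\le\rho^\eta\qquad\text{for all }x\in K,\ t\in(0,1],\ \rho\in(0,\rho_0).$$

*Proof.* For $s\in(0,1]^{n+2}$, put

$$E(s)=\sup_{x\in K,\ 0<t\le1}\ \min_j\,e(x,ts_j),$$

and extend $E$ by zero. This function is definable and bounded. Write $\rho^\alpha=(\rho^{\alpha_0},\dots,\rho^{\alpha_{n+1}})$. By Lemma 4.3, for small $\rho$ either $E(\rho^\alpha)=0$ or $E(\rho^\alpha)\asymp\rho^{\beta^T\alpha}$. Boundedness gives $\beta^T\alpha\ge0$. The assertion follows unless there is $c>0$ with

$$E(\rho^\alpha)>c\qquad\text{for all small }\rho. \tag{4.2}$$

Suppose that (4.2) holds. Let $I_x=\{r\in(0,1]:\hat e(x,r)>c\}$, and let $Z_x$ be the set of positive boundary points of $I_x$. By D2, $Z_x$ is finite. Hence, by D3, the definable set

$$A=\bigl\{(b_0/t,\dots,b_{n+1}/t):\ x\in K,\ t\in(0,1],\ b_0,\dots,b_{n+1}\in Z_x\bigr\}\subset\mathbf R^{n+2}$$

has dimension at most $n+1$, so it contains no horn. Lemma 4.3, applied to its indicator function, gives a horn $U$ disjoint from $A$.

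For small $\rho$, (4.2) provides $x$ and $t$ such that $e(x,r_j)>c$ for all $j$, where $r_j=t\rho^{\alpha_j}$. By (4.1) and $\hat e\le2L$, there are points $\hat r_j\in I_x$ with $cr_j/(2L)\le\hat r_j\le r_j$. Let $b_j$ be the infimum of the connected component of $I_x$ containing $\hat r_j$. Lemma 4.2 yields $b_j>0$ and $c\log(\hat r_j/b_j)\le C$. Therefore $b_j\in Z_x$ and

$$\frac{c\exp(-C/c)}{2L}\,\rho^{\alpha_j}\le\frac{b_j}t\le\rho^{\alpha_j}\qquad(j=0,\dots,n+1).$$

For sufficiently small $\rho$, the point $(b_0/t,\dots,b_{n+1}/t)$ thus belongs to $A\cap U$, a contradiction. □

We can now estimate the Jacobian produced by Algorithm MS.

**Proposition 4.5.** *Under Assumption 4.1, there is $\bar\lambda$, depending only on $F$ and $K$, with the following property. If $\lambda\ge\bar\lambda$, $t\in(0,1]$ and (3.4) holds, then*

$$\operatorname{dist}\bigl(F'_{t,\lambda}(x),\ \partial_{t\rho}F(x)\bigr)\le\frac{c_nL}\lambda\qquad\text{for all }x\in K.$$

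*The constant $c_n$ depends only on $n$ and on the fixed functions $\varphi$ and $\chi$.*

*Proof.* By (3.1) and Proposition 4.4, we can choose $\bar\lambda$ so that $\lambda\ge\bar\lambda$ implies

$$\frac{Lr_{j+1}}{r_j}\le\zeta\quad(j<\ell),\qquad \min_je(x,r_j)\le\zeta\quad(x\in K), \tag{4.3}$$

where $\zeta=\frac14\exp(-2\lambda)$. Fix $x\in K$ and omit it from the notation. Put

$$c_0=\sup_y\Bigl(\sum_p\|\nabla\psi_p(y)\|^2\Bigr)^{1/2},\qquad \bar V_j=\sum_v\psi_{j,v}^2V(v).$$

Since $\sum_v\psi_{j,v}\nabla\psi_{j,v}=0$, we have $G_j'=\bar V_j+2\sum_v\psi_{j,v}(P_v-z)\nabla\psi_{j,v}^T$ for any vector $z$. The Cauchy-Schwarz inequality gives

$$\|G_j'-\bar V_j\|\le\frac{2c_0}{r_j}\Bigl(\sum_v\psi_{j,v}^2\|P_v-z\|^2\Bigr)^{1/2}. \tag{4.4}$$

With $z=F(x)$, (3.5) yields $\|G_\ell'\|\le(1+4c_0)L$.

We first estimate the last term of

$$S_j'=\omega_jG_j'+(1-\omega_j)S_{j+1}'+(G_j-S_{j+1})\nabla\omega_j^T. \tag{4.5}$$

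By (3.2), it vanishes unless $R_j\ge4\zeta$, so assume this inequality. The number $R_j$ is the norm of the stacked vector $\bigl(\psi_{j,v}(P_v-G_\ell)/r_j\bigr)_v$. We have $\|P_v-G_\ell\|\le4Lr_j$ and $\|V(v)-G_\ell'\|\le(2+4c_0)L$. Thus the Jacobian of the stacked vector has norm at most $(2+8c_0)L/r_j$, and

$$\|\nabla\omega_j\|\le\frac{\|\chi'\|_\infty(2+8c_0)L}{\lambda\,r_jR_j}.$$

On the other hand, (3.5) and (4.3) give

$$\|G_j-S_{j+1}\|\le\|G_j-G_\ell\|+\|G_\ell-S_{j+1}\|\le r_jR_j+4Lr_{j+1}\le2r_jR_j.$$

Hence the last term of (4.5) has norm at most $c_1L/\lambda$, where $c_1=2\|\chi'\|_\infty(2+8c_0)$.

Put $\omega_\ell=1$ and $w_j=\omega_j\prod_{i<j}(1-\omega_i)$. The numbers $w_j$ are nonnegative and sum to one. Iterating (4.5), we obtain

$$\Bigl\|F_{t,\lambda}'-\sum_{j=0}^\ell w_jG_j'\Bigr\|\le\frac{\ell c_1L}\lambda. \tag{4.6}$$

It remains to examine the levels with $w_j>0$.

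*The case $j<\ell$:* By (3.2), $R_j<\exp(-\lambda)$. Then (4.4) with $z=G_\ell$ gives $\|G_j'-\bar V_j\|\le2c_0\exp(-\lambda)$.

*The case $j=\ell$:* For every $i<\ell$ we have $\omega_i<1$, and so $R_i>4\zeta$. By (3.4),

$$\|P_v-F(x)\|\le r_i\bigl(e(x,r_i)+\zeta\bigr)\qquad(v\in N_i(x),\ 0\le i\le\ell). \tag{4.7}$$

Together with (3.5) and (4.3), this gives, for $i<\ell$,

$$4\zeta<R_i\le e(x,r_i)+\zeta+2Lr_\ell/r_i\le e(x,r_i)+3\zeta.$$

Thus $e(x,r_i)>\zeta$ for all $i<\ell$, and (4.3) forces $e(x,r_\ell)\le\zeta$. Now (4.7) and (4.4) with $z=F(x)$ give $\|G_\ell'-\bar V_\ell\|\le4c_0\zeta\le2c_0\exp(-\lambda)$.

Finally, $\sum_jw_j\bar V_j$ is within $\zeta$ of $\partial_{t\rho}F(x)$. The assertion follows from (4.6) and $\zeta\le\exp(-\lambda)\le L/\lambda$. □

This leads to the main theorem.

**Theorem 4.6.** *Let Assumption 4.1 hold. For any offset $a$ and any selection $V$ of $\partial F$, the function $\tilde F$ in (3.3) has the following properties.*

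1. *It is of class $C^\infty$ for $t\ne0$. There its value and derivatives at a point are computed from at most $2(n+1)(n+2)$ calls.*
2. *It is a Jacobian consistent smoothing function of $F$, and $\tilde F(t,x)-F(x)=o(|t|)$ locally uniformly in $x$.*
3. *It is locally Lipschitz continuous and semismooth on $\mathbf R\times\mathbf R^n$, and $\partial\tilde F(0,x)=\{0\}\times\partial F(x)$ for all $x$.*

*Proof.* Part 1 follows from Proposition 3.2, because all derivatives of $\chi$ vanish at $1$ and $2$.

By the same proposition, $\|F_k-F\|=o(t_k)$ on $K$. Together with (3.3) and Proposition 4.5, this shows that, uniformly for $y\in K$ as $0\ne t\to0$,

$$\tilde F(t,y)-F(y)=o(|t|),\qquad \tilde F_t'(t,y)=o(1),\qquad \operatorname{dist}\bigl(\tilde F_x'(t,y),\partial_{r(t)}F(y)\bigr)=o(1), \tag{4.8}$$

where $r(t)=o(|t|)$. Part 2 now follows from (2.1).

By (4.8), $\tilde F$ is continuous, and near any point $(0,x)$ its Jacobian is bounded off the hyperplane $t=0$. Hence it is locally Lipschitz continuous. The first relation in (4.8) shows that $\tilde F$ is differentiable at $(0,y)$ exactly when $F$ is differentiable at $y$, and that its Jacobian is then $(0,F'(y))$. This gives $\partial\tilde F(0,x)\supset\{0\}\times\partial F(x)$. The other two relations and (2.1) give the reverse inclusion.

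It remains to prove semismoothness at $(0,x)$. Directional differentiability follows from that of $F$ and (4.8). Let $(t,d)\to0$ and $\varepsilon=|t|+\|d\|$, and put $r(0)=0$. If $\|v-x-d\|\le r(t)$ and $W\in\partial F(v)$, the semismoothness of $F$ gives

$$Wd=W(v-x)+o(\varepsilon)=F(v)-F(x)+o(\varepsilon)=\tilde F(t,x+d)-\tilde F(0,x)+o(\varepsilon),$$

uniformly in $v$ and $W$. The same estimate holds for convex combinations of such matrices $W$. Every element of $\partial\tilde F(t,x+d)$ has the form $(0,W)+o(1)$ with such a combination $W$, which proves semismoothness. □

The first consequence concerns the nonsingularity conditions used in [20, 24].

**Corollary 4.7.** *Let Assumption 4.1 hold with $m=n$. Suppose that all elements of $\partial F(x)$ are nonsingular for every $x$ in a compact set $D$. Then $\tilde F_x'(t,x)$ has a uniformly bounded inverse for $x\in D$ and all sufficiently small $t>0$. Moreover, $H(t,x)=(t,\tilde F(t,x))$ is semismooth, and all elements of $\partial H(0,x)$ are nonsingular for $x\in D$.*

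*Proof.* The first assertion follows from (1.2) and compactness. The second follows from part 3 of Theorem 4.6. □

The second consequence removes the need for generalized Jacobians. Let $D_\tau F(v)$ be the matrix with columns $(F(v+\tau\mathbf e_i)-F(v))/\tau$, where $\mathbf e_i$ are the coordinate vectors.

**Corollary 4.8.** *Let Assumption 4.1 hold. In the computation of $F_k$, replace $V(v)$ by $D_{\tau_k}F(v)$, where $\tau_k=\zeta r_\ell^{\,n+1}$ and $\zeta$, $r_\ell$ correspond to $(t_k,\lambda_k)$. Then, for almost every offset $a$, Theorem 4.6 remains true, with the calls replaced by at most $2(n+1)^2(n+2)$ values of $F$.*

*Proof.* Within a given ball, each entry of the $i$th column of $F'$ has uniformly bounded variation along lines parallel to $\mathbf e_i$, by D2. The difference quotient is an average of this entry over a segment of length $\tau$. By Fubini's theorem, the integral of $\|D_\tau F-F'\|$ over any fixed ball is therefore $O(\tau)$.

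Restrict $a$ to a ball. For a given $k$, only $O(r_\ell^{-n})$ vectors $r_jp$ can produce a node $a+r_jp$ in $K+B$. For each of them, Markov's inequality shows that the offsets violating (3.4) have measure $O(\tau_k/\zeta)$. The total measure is $O(r_\ell)=O(2^{-k})$. By the Borel-Cantelli lemma, for almost every $a$, (3.4) holds for all large $k$. Exhausting both $a$ and $K$ by countably many balls, we can repeat the proof of Theorem 4.6, which uses (3.4) only for large $k$. □

## 5 Global Convergence

We now combine the maps $F_k$ with the direction (2.3). The analysis in [20] assumes that the gradient of the merit function is Lipschitz continuous up to $t=0$, which our construction does not provide. We therefore decrease $t$ in stages, as in [5]. Put $\Psi_k=\frac12\|F_k\|^2$, with $V$ a selection of $\partial F$. In this section the sequence $\{\lambda_k\}$ may also be constant.

**Algorithm MSFR.**

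**Step 0.** Choose $x_0\in\mathbf R^n$ and $\sigma,\delta\in(0,1)$. Set $k:=0$.

**Step 1.** Set $y_0:=x_k$ and $i:=0$.

**Step 2.** Compute $g_i=\nabla\Psi_k(y_i)$. If $\|g_i\|\le t_k$, set $x_{k+1}:=y_i$ and $k:=k+1$, and go to Step 1.

**Step 3.** Compute $d_i$ by (2.3). Let $s_i$ be the largest $s\in\{1,\sigma,\sigma^2,\dots\}$ with

$$\Psi_k(y_i+sd_i)\le\Psi_k(y_i)-\delta s\|g_i\|^2.$$

**Step 4.** Set $y_{i+1}:=y_i+s_id_i$ and $i:=i+1$, and go to Step 2.

**Assumption 5.1.**

A1. The map $F:\mathbf R^n\to\mathbf R^n$ is subanalytic and has Lipschitz constant $L-1$ on $\mathbf R^n$.

A2. $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.

**Lemma 5.2.** *Under Assumption 5.1, each stage $k$ terminates. Its number of evaluations of $\Psi_k$ and $\nabla\Psi_k$ is bounded in terms of $\sigma$, $\delta$ and upper bounds for $M_{\lambda_k}$ and $\|F_k(x_k)\|/t_k$.*

*Proof.* Write $M=M_{\lambda_k}$ and $\Delta=\|F_k(x_k)\|$. By A1, Proposition 3.2 holds on all of $\mathbf R^n$. During the stage, $\|F_k(y_i)\|\le\Delta$ and $\|g_i\|\le M\Delta$.

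If $0\le s\le\|g_i\|^2/\|d_i\|^2$, then $\|sd_i\|\le M\Delta$ by (2.4). Hence $\|F_k(y_i+sd_i)\|\le(1+M^2)\Delta$ and

$$\|\nabla^2\Psi_k(y_i+sd_i)\|\le\Gamma:=M^2+M(1+M^2)\Delta/t_k.$$

By Taylor's theorem, the test in Step 3 holds for all $s\le\bar s_i:=(1-\delta)\|g_i\|^2/(\Gamma\|d_i\|^2)$. Since $\bar s_i\le1$, we have $s_i\ge\sigma\bar s_i$. As long as the stage continues, (2.4) gives $\|g_i\|^4/\|d_i\|^2\ge t_k^2/(i+1)$. Summing the decreases over $I$ steps yields

$$\frac{\delta\sigma(1-\delta)}{\Gamma}\sum_{i=0}^{I-1}\frac1{i+1}\le\frac{\Delta^2}{2t_k^2},$$

which bounds $I$. The number of trials in each line search is bounded as well, since $\bar s_i\ge(1-\delta)t_k^2/(\Gamma(i+1)M^2\Delta^2)$. □

**Theorem 5.3.** *Under Assumption 5.1, the sequence $\{x_k\}$ is bounded, and the following statements hold.*

1. *If $\lambda_k\to\infty$, every accumulation point $x^*$ satisfies $W^TF(x^*)=0$ for some $W\in\partial F(x^*)$. In particular, $x^*$ solves (1.1) if all elements of $\partial F(x^*)$ are nonsingular.*
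2. *Suppose that all elements of $\partial F(x)$ are nonsingular for every $x$. If $\lambda_k=\lambda$ is a sufficiently large constant, then $\|F(x_k)\|\le\varepsilon$ is reached after $O(\log(1/\varepsilon))$ calls. The threshold for $\lambda$ depends on $F$ and $x_0$, and the implied constant depends also on $\lambda$, $\sigma$ and $\delta$.*

*Proof.* From $\|F_k(x_{k+1})\|\le\|F_k(x_k)\|$ and Proposition 3.2, we get $\|F(x_{k+1})\|\le\|F(x_k)\|+4Lt_k$. Hence all $x_k$ lie in

$$\mathcal L=\{x:\|F(x)\|\le\|F(x_0)\|+8L\},$$

which is compact by A2. Step 2 gives

$$\|F_k'(x_{k+1})^TF_k(x_{k+1})\|\le t_k. \tag{5.1}$$

Part 1 follows by passing to the limit and using (1.2).

For part 2, (2.1) and compactness give $\mu,r>0$ such that, for $x\in\mathcal L$, every matrix in $\partial_rF(x)$ has least singular value at least $2\mu$. Take a ball $K\supset\mathcal L$ and $\lambda\ge\bar\lambda$ with $c_nL/\lambda\le\mu$ and $\exp(-\lambda^2)\le r$. By Proposition 4.5, the least singular value of $F_k'$ is at least $\mu$ on $\mathcal L$. Then (5.1) gives

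$$\|F(x_{k+1})\|\le(\mu^{-1}+2L)2^{-k}.$$

It follows that $\|F_k(x_k)\|/t_k$ is bounded. By Lemma 5.2, so is the number of calls per stage. □

## 6 Lower Bounds

Finally, we show that the number of calls must grow with $n$, and that some hypothesis beyond Lipschitz continuity is necessary. We take $m=1$. The same statements follow for any $m$ by appending zero components.

An *$N$-call procedure* is a deterministic rule that receives $(t,x)$ with $t>0$, makes at most $N$ adaptively chosen calls, and returns a value and a gradient. It is *consistent on a class* if, for every $f$ in the class and every selection of $\partial f$, these outputs are $\tilde f(t,x)$ and $\nabla_x\tilde f(t,x)$ for a Jacobian consistent smoothing function $\tilde f$ of $f$.

**Theorem 6.1.**

1. *An $N$-call procedure that is consistent on the convex piecewise linear functions on $\mathbf R^n$ has $N\ge n+1$.*
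2. *If $n\ge2$, there is no finite $N$ for which an $N$-call procedure is consistent on all Lipschitz functions on $\mathbf R^n$.*

*Proof.* Both parts use the following observation. If $f$ is coercive, locally uniform convergence implies that, for large $k$, $\tilde f(t_k,\cdot)$ attains its minimum over a fixed large ball at an interior point $x_k$. The procedure returns the gradient zero at $(t_k,x_k)$. Passing to a subsequence, we may assume that $x_k\to x^*$. Suppose that another function $f^\circ$ of the class gives the same answers to all calls made at $(t_k,x_k)$, for infinitely many $k$. Then (1.2) implies $0\in\partial f^\circ(x^*)$.

For part 1, let $z_0,\dots,z_n$ be the vertices of a simplex with the origin in its interior. Take $f(x)=\max_iz_i^Tx$, and let a call return the active vector $z_i$ of least index. If $N\le n$, some index $i$ is never returned at $(t_k,x_k)$, for infinitely many $k$. The function $f^\circ(x)=\max_{l\ne i}z_l^Tx$ gives the same answers under the same rule. But $\partial f^\circ(x^*)$ lies in a facet of the simplex, which does not contain the origin.

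For part 2, take a measurable set $Q\subset\mathbf R$ of finite measure such that both $Q$ and its complement meet every open interval in positive measure. Put

$$f(x)=\sum_{i=1}^n\int_0^{|x_i|}\bigl(1-2\cdot\mathbf 1_Q(s)\bigr)\,ds.$$

This function is Lipschitz and coercive, and $\partial f(x)=[-1,1]^n$ everywhere. We let every call return the vector $\mathbf e_1$. Let $T_k$ be the set of points called at $(t_k,x_k)$. After passing to a subsequence, each of the at most $N$ sequences of called points converges or tends to infinity. Then the union of the sets $T_k$ has finitely many accumulation points.

Since $n\ge2$, we can choose $2N^2+1$ pairwise disjoint open circular double cones, with vertex at the origin and with axes not orthogonal to $\mathbf e_1$. For each pair $k<l$, the differences of points of $T_k\cup T_l$ miss at least one of these cones. By the infinite Ramsey theorem, we may pass to a subsequence on which the same cone is always missed. Let $T$ be the union of the remaining sets $T_k$. Let $w$ be a unit vector on the axis of that cone, and let $\Pi$ be the orthogonal projection onto $w^\perp$. Then $w_1\ne0$, and for some $c>0$,

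$$\|\Pi(v-v')\|\ge c\|v-v'\|\qquad(v,v'\in T).$$

Consequently, $h(\Pi v)=f(v)-w_1w^Tv$ defines a Lipschitz function on $\Pi T$. Extend it to $w^\perp$ with some Lipschitz constant $M$, and put

$$f^\circ(x)=w_1w^Tx+h(\Pi x)+(M+1)\operatorname{dist}(\Pi x,\Pi T).$$

Then $f^\circ$ is Lipschitz and equals $f$ on $T$. If $v$ is isolated in $T$, then $\Pi v$ is isolated in $\Pi T$. Thus, for $x$ near $v$,

$$f^\circ(x)-f^\circ(v)\ge w_1w^T(x-v)+\|\Pi(x-v)\|\ge\mathbf e_1^T(x-v),$$

so $\mathbf e_1\in\partial f^\circ(v)$. Every other point of $T$ is a limit of isolated ones, and hence this inclusion holds throughout $T$. Therefore $f^\circ$ has a selection giving the same answers as $f$ on $T$. However, every element of $\partial f^\circ(x^*)$ has inner product $w_1\ne0$ with $w$. This contradicts $0\in\partial f^\circ(x^*)$. □

## 7 Conclusion

We constructed a semismooth, Jacobian consistent smoothing function for every locally Lipschitz subanalytic map, using at most $2(n+1)(n+2)$ black-box calls per point. For this class, the smoothing function no longer has to be designed for each problem. On compact sets and for small $t$, nonsingularity of its Jacobian follows from that of $\partial F$. We applied the construction to an FR type method. We also proved that $n+1$ calls are necessary, and that for $n\ge2$ no fixed number suffices for general Lipschitz maps.

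Two limitations remain. There is a gap between the lower bound $n+1$ and the upper bound $O(n^2)$. In addition, a consistency error of order $1/\lambda$ uses radii of order $t\exp(-\lambda^2)$ and smaller, and our proof gives no explicit value of $\bar\lambda$. We therefore make no claim about performance in floating-point arithmetic. Closing the gap and reducing the separation of the radii are topics for future work.
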